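# The solution sets of calm piecewise smooth systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling and Iusem proved that a smooth system of equations satisfying a local error bound (calmness) is locally equivalent to a system of full rank, so that its solutions form a manifold. We determine what calmness implies for piecewise smooth systems, a class that contains smooth inequality systems, complementarity problems and the Karush-Kuhn-Tucker systems of nonlinear programs. In generic linear coordinates, a calm system is locally solved by finitely many square nonsingular subsystems of its smooth pieces: from every nearby point, one of them leads to an exact solution, at a distance bounded by a multiple of the residual. No error bound is assumed for the individual branches. We characterize the sets that occur locally as solution sets, by a condition that involves finitely many manifolds and no estimates, and we show that generic local projections preserve this class. For smooth equations and inequalities we obtain a local triangular normal form and a necessary and sufficient condition for calmness.

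**Keywords** Calmness · error bound · piecewise smooth equations · complementarity · nonisolated solutions · Fourier-Motzkin elimination

**Mathematics Subject Classification (2020)** 49J53 · 65H10 · 90C30 · 90C33

## 1 Introduction

This paper concerns systems of equations

$$H(x)=0, \tag{1}$$

in which $H:\mathbb R^n\to\mathbb R^m$ is continuous but only piecewise smooth. We write $X^*$ for the solution set and fix a solution $x^*$.

All our statements are local, and functions need only be defined near $x^*$. Nearest points in a locally defined set are taken in its intersection with a small closed ball. It will be convenient to let $\|\cdot\|$ be the $\ell_1$ norm and $\operatorname{dist}$ the associated distance. Throughout, $k\in\{1,2,\dots,\infty\}$.

**Definition 1** Problem (1) is *calm* at $x^*$ if, for some $\omega>0$ and all $x$ near $x^*$,

$$\omega\operatorname{dist}[x,X^*]\le\|H(x)\|.$$

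**Definition 2** A continuous map $H$ is *piecewise $C^k$*, or $PC^k$, near $x^*$ if there are $C^k$ functions $g_1,\dots,g_N$, called its *pieces*, such that for all $x$ near $x^*$ every component of $H(x)$ belongs to $\{g_1(x),\dots,g_N(x)\}$.

Such maps are locally Lipschitz [20]. Inequalities $g(x)\le0$ take the form (1) with $H=\max\{g,0\}$. A complementarity system $a(x)\ge0$, $b(x)\ge0$, $a(x)^\top b(x)=0$ does so with $H=\min\{a,b\}$. For the Karush-Kuhn-Tucker system of a nonlinear program with $C^{k+1}$ data, the pieces are the partial derivatives of the Lagrangian, the constraints and the multipliers.

Calmness is the usual substitute for nonsingularity when solutions are not isolated, and it always holds for piecewise affine systems [9,19]. Behling and Iusem [4] asked how much generality it really provides. For $C^1$ equations they found that it provides little. The Jacobian has locally constant rank on $X^*$, the system is locally equivalent to one of full rank, and $X^*$ is locally a manifold. They concluded that problems which need Levenberg-Marquardt regularization are somewhat artificial. Rebjock and Boumal [18] proved a related theorem for the minimizers of $C^2$ functions.

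The theorem of [4] also shows that a solution set with corners or branches cannot be described by a calm smooth equation. So the question remains for inequalities and complementarity conditions, where calmness is most used. Several partial answers are known.

- Under a constrained error bound, the solution set of a smooth constrained equation is locally the intersection of a manifold with the constraint set [3]. The intersection need not be transversal, so its shape is left undetermined. Relations with noncriticality and subtransversality are studied in [8,13].
- At an isolated Karush-Kuhn-Tucker point, the error bound gives an active system of full column rank [12]. For nonisolated solutions, the analysis of the LP-Newton and constrained Levenberg-Marquardt methods uses further assumptions, such as an error bound for every branch [5,7].
- For inequalities, constant rank conditions imply calmness [2], and the constant rank constraint qualification allows a reformulation satisfying the Mangasarian-Fromovitz condition [15]. For $C^{1,1}$ data, calmness is equivalent to a relaxed form of quasinormality [1].

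We answer the question for all piecewise smooth systems, assuming calmness alone. Theorem 1 shows that, in generic coordinates, finitely many square nonsingular subsystems of the pieces solve (1) from every point near $x^*$. Theorem 2 says exactly which sets are local solution sets of calm $PC^k$ systems. Theorem 3 treats smooth equations and inequalities. It characterizes calmness by the consistency of an explicit triangular system, which is then a normal form for $X^*$. To our knowledge these results are new. They do not cover general semidefinite or second-order cone constraints; see Example 3.

Section 2 contains the first two theorems. Section 3 gives consequences, examples and the normal form. Section 4 returns to the algorithmic question raised in [4].

## 2 The main result

From now on $x^*=0$. For $0\le j\le n$ we put $\pi_jx:=(x_1,\dots,x_j)$, with $\mathbb R^0=\{0\}$. The $j$-th unit vector is $e_j$.

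A *$C^k$ graph* of dimension $d$ is the image $M$ of a $C^k$ map $\gamma$, from a neighborhood of the origin of $\mathbb R^d$ into $\mathbb R^n$, with $\gamma(0)=0$ and $\pi_d\gamma(u)=u$. Its *retraction* is

$$R_M:=\gamma\circ\pi_d.$$

Thus $R_M$ keeps the first $d$ coordinates and adjusts the others so as to land on $M$. Both $\{0\}$ and $\mathbb R^n$ are graphs.

We say that $\pi_d$ is *open on a set $X$ at $y\in X$* if it maps every neighborhood of $y$ in $X$ onto a neighborhood of $\pi_dy$ in $\mathbb R^d$. In that case so is $\pi_j$ for every $j\le d$.

**Definition 3** Let $X\subset\mathbb R^n$ be closed, with $0\in X$. A finite family $\mathcal M$ of $C^k$ graphs is a *$C^k$ frame* for $X$ if every $y\in X$ near the origin lies on some $M\in\mathcal M$ such that $\pi_{\dim M}$ is open on $X$ at $y$.

If a frame has a single member $M$, then $X=M$ near the origin. In general $X$ may branch, have a boundary, or switch between graphs infinitely often.

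The openness in Definition 3 is purely topological. Our first lemma shows that it automatically holds at a linear rate, and that it determines nearest points.

Let $\mathcal M$ be a frame for $X$. We may assume $\mathbb R^n\in\mathcal M$. Choose an open ball $W$ centered at the origin and $\kappa\ge1$ such that all the $R_M$ are $\kappa$-Lipschitz on $W$ and the condition in Definition 3 holds on $X\cap W$. For $y\in X\cap W$ put

$$d(y):=\min\{\dim M: M\in\mathcal M,\ y\in M\}.$$

Then $\pi_j$ is open on $X$ at $y$ whenever $j\le d(y)$. Fix $\tau\in(0,1/\kappa)$ and define the norm

$$\|v\|_\tau:=\sum_{i=1}^n\tau^i|v_i|.$$

These weights imitate the lexicographic perturbation of linear programming.

**Lemma 1** *The following statements hold for $j=0,\dots,n$.*

*$(P_j)$ If $x\in W$ and $z\in W$ is a minimizer of $\|\cdot-x\|_\tau$ over $\{z'\in X:\pi_jz'=\pi_jx\}$, then $z=R_M(x)$ for some $M\in\mathcal M$.*

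*$(Q_j)$ If $y\in X\cap W$ and $d(y)\ge j$, then for every $p\in\mathbb R^j$ close enough to $\pi_jy$ there is $z\in X$ with*

$$\pi_jz=p,\qquad\|z-y\|\le\kappa\|p-\pi_jy\|.$$

*Proof* We use downward induction. Assume $(Q_i)$ for all $i$ with $j<i\le n$, which is no assumption when $j=n$.

Let $x$ and $z$ be as in $(P_j)$. If $z=x$, take $M=\mathbb R^n$. Otherwise let $i$ be the first index with $z_i\ne x_i$, so that $i>j$.

Suppose that $d(z)\ge i$. For small $t>0$, statement $(Q_i)$ gives $z'\in X$ with

$$\pi_iz'=\pi_iz+t\operatorname{sign}(x_i-z_i)\,e_i,\qquad\|z'-z\|\le\kappa t.$$

Then $\pi_jz'=\pi_jx$ and

$$\|z'-x\|_\tau\le\|z-x\|_\tau-\tau^it+\tau^{i+1}\kappa t<\|z-x\|_\tau,$$

which contradicts minimality. Hence $z$ lies on some $M\in\mathcal M$ with $\dim M<i$. Since $z$ and $x$ share their first $i-1$ coordinates, $z=R_M(z)=R_M(x)$. This proves $(P_j)$.

Now let $y$ be as in $(Q_j)$ and put $x:=(p,y_{j+1},\dots,y_n)$. By openness, as $p\to\pi_jy$ the closed set $\{z'\in X:\pi_jz'=p\}$ contains points that tend to $y$. It therefore has a point $z$ nearest to $x$ in the norm $\|\cdot\|_\tau$, and $z\to y$ as $p\to\pi_jy$.

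For $p$ close to $\pi_jy$, statement $(P_j)$ gives $z=R_M(x)$ for some $M$. The finitely many sets $M\cap W$ are closed in $W$, so for $p$ close enough every graph that contains $z$ also contains $y$. Consequently

$$\|z-y\|=\|R_M(x)-R_M(y)\|\le\kappa\|x-y\|=\kappa\|p-\pi_jy\|.\qquad\square$$

We return to Problem (1), with $H$ of class $PC^k$. By continuity, pieces that do not vanish at the origin are never selected near it, and we discard them. Put

$$a_i:=\nabla g_i(0),\qquad I(y):=\{i:g_i(y)=0\}.$$

A set $B\subset\{1,\dots,N\}$ is *independent* if the vectors $a_i$, $i\in B$, are linearly independent.

**Definition 4** The coordinates are *generic* if, for every nonempty independent $B$, the last $|B|$ components of the vectors $a_i$, $i\in B$, form a nonsingular matrix.

After a substitution $x=Qx'$, each of these finitely many determinants is a nonzero polynomial in the entries of $Q$. So every invertible $Q$ outside a proper algebraic set produces generic coordinates.

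In generic coordinates, the Implicit Function Theorem shows that for independent $B$ the set

$$M_B:=\{y:g_i(y)=0,\ i\in B\}$$

is, near the origin, a $C^k$ graph of dimension $n-|B|$. We write $R_B$ for its retraction, with $M_\emptyset=\mathbb R^n$. The point $R_B(x)$ is the unique solution $y$ near the origin of the square nonsingular system

$$g_i(y)=0\quad(i\in B),\qquad y_j=x_j\quad(j\le n-|B|). \tag{2}$$

**Theorem 1** *Let $H$ be $PC^k$, let the coordinates be generic, and assume that Problem* (1) *is calm at the origin. Then:*

*(i) the graphs $M_B$, with $B$ independent, form a frame for $X^*$;*

*(ii) there is $C>0$ such that for every $x$ near the origin some independent $B$ satisfies*

$$R_B(x)\in X^*,\qquad\|R_B(x)-x\|\le C\|H(x)\|.$$

*Conversely, (ii) implies calmness at the origin.*

*Proof* Let $\kappa\ge1$ be a common Lipschitz constant of the $R_B$ near the origin, and fix $0<\varepsilon<1/(1+2\kappa)$. Choose an open ball $W$ centered at the origin on which this Lipschitz bound and the error bound hold, each $M_B$ is the zero set of its defining functions, and

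$$|(\nabla g_i(x)-a_i)^\top v|\le\frac{\varepsilon\omega}{m}\|v\|\qquad\text{for all } i,\ x\in W,\ v\in\mathbb R^n.$$

Let $z\in X^*\cap W$. By continuity, near $z$ every component of $H$ takes its value from a piece with index in $I(z)$. Hence, if $a_i^\top v=0$ for all $i\in I(z)$, then $\|H(z+tv)\|\le\varepsilon\omega t\|v\|$ for small $t>0$. For such $v$ and $t$, calmness gives

$$\operatorname{dist}[z+tv,X^*]\le\varepsilon t\|v\|. \tag{3}$$

Now take $y\in X^*\cap W$ and a maximal independent subset $B$ of $I(y)$. Put $d:=n-|B|$. Then $y\in M_B$, and we show that $\pi_d$ is open on $X^*$ at $y$. We use a penalization argument of the kind customary in the theory of metric regularity [11].

Given $p\in\mathbb R^d$, let $z$ minimize

$$\theta(z):=\|z-y\|+2\kappa\|\pi_dz-p\|$$

over $X^*$. Comparison with $y$ gives

$$\|z-y\|\le2\kappa\|p-\pi_dy\|. \tag{4}$$

So, for $p$ close to $\pi_dy$, we have $z\in W$ and $I(z)\subset I(y)$.

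Suppose that $q:=p-\pi_dz\ne0$, and let $v:=R_B'(0)(q,0)$. Then $\pi_dv=q$, $\|v\|\le\kappa\|q\|$, and $a_i^\top v=0$ for $i\in B$. By the maximality of $B$, the last equality holds for all $i\in I(y)$, hence for all $i\in I(z)$. By (3), for small $t>0$ there is $z_t\in X^*$ with $\|z_t-z-tv\|\le\varepsilon t\|v\|$. It follows that

$$
\begin{aligned}
\theta(z_t)-\theta(z)&\le(1+\varepsilon)t\|v\|+2\kappa\big(\varepsilon t\|v\|-t\|q\|\big)\\
&\le t\kappa\|q\|\big((1+2\kappa)\varepsilon-1\big)<0,
\end{aligned}
$$

a contradiction. Thus $\pi_dz=p$, and (4) gives openness. This proves (i).

Apply Lemma 1 to this frame. For $x$ near the origin, let $z$ be a point of $X^*$ nearest to $x$ in the norm $\|\cdot\|_\tau$. Since $\|z-x\|_\tau\le\|x\|_\tau$, we have $z\in W$. By $(P_0)$, $z=R_B(x)$ for some independent $B$. Moreover,

$$\|z-x\|\le\tau^{-n}\|z-x\|_\tau\le\tau^{-n}\operatorname{dist}[x,X^*]\le\tau^{-n}\omega^{-1}\|H(x)\|.$$

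This proves (ii). The converse is immediate from Definition 1. □

For a complementarity system, (2) need not correspond to a branch. It may impose both members of a complementary pair, or neither.

Calmness places no restriction on the solution set beyond the existence of a frame. Recall that a norm is *polyhedral* if it is the maximum of finitely many linear forms.

**Theorem 2** *For a closed set $X\subset\mathbb R^n$ containing the origin, the following are equivalent.*

*(a) Near the origin, $X$ is the solution set of a $PC^k$ system that is calm at the origin.*

*(b) In some linear coordinates, $X$ has a $C^k$ frame.*

*(c) There are a polyhedral norm and finitely many $C^k$ maps $R_1,\dots,R_s$ such that, for $x$ near the origin, every point of $X$ nearest to $x$ is one of $R_1(x),\dots,R_s(x)$.*

*(d) For some polyhedral norm, the distance to $X$ is a $PC^k$ function near the origin.*

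*When these conditions hold, (b) holds in almost all linear coordinates.*

*Proof* By Theorem 1(i), (a) implies (b) in all generic coordinates. If (b) holds, statement $(P_0)$ of Lemma 1 gives (c) for the norm $\|\cdot\|_\tau$.

Assume (c), and let the norm be the maximum of the linear forms $c_l$. The distance to $X$ is continuous, and at each $x$ near the origin it equals one of the finitely many $C^k$ functions $c_l(x-R_i(x))$. This is (d).

If (d) holds, take for $H$ the distance function itself. This gives (a). □

## 3 Related results and examples

We first state what remains of the constant rank theorem.

**Corollary 1** *Under the assumptions of Theorem 1, there is an open neighborhood $W$ of the origin with the following properties. The points $y$ at which $I(\cdot)$ is locally constant on $X^*$ form an open dense subset of $X^*\cap W$. Near each of them, $X^*$ coincides with one of the graphs $M_B$, and*

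$$\operatorname{rank}\{\nabla g_i(y):i\in I(y)\}=\operatorname{rank}\{\nabla g_i(0):i\in I(y)\}. \tag{5}$$

*No solution in $W\setminus\{0\}$ is isolated.*

*Proof* Take $W$ as in the proof of Theorem 1, so small that the gradients indexed by any independent set remain independent on it.

We have $I(z)\subset I(y)$ for $z$ near $y$. So $I(\cdot)$ is locally constant on $X^*$ at any point that minimizes $|I(\cdot)|$ over a relatively open subset of $X^*\cap W$. This proves density, and openness is clear.

Let $I(\cdot)$ be locally constant at $y$, and let $B$ be a maximal independent subset of $I(y)$. Then $X^*\subset M_B$ near $y$. Since $\pi_{n-|B|}$ is open on $X^*$ at $y$, the two sets coincide near $y$. All $g_i$ with $i\in I(y)$ therefore vanish on $M_B$ near $y$, so both sides of (5) equal $|B|$.

At an isolated solution only $\pi_0$ is open. Such a solution lies on a graph of dimension zero, so it is the origin. □

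If $H$ is $C^1$ and its components are taken as the pieces, then $I(\cdot)$ is constant on $X^*$. Corollary 1 then gives the constant rank, full rank and manifold theorems of [4]. In general, (5) cannot be asserted at every solution.

*Example 1* Let $\phi(t)=e^{-1/t^2}\sin(1/t)$, with $\phi(0)=0$, and consider the complementarity system

$$H(x)=\min\{x_2,\ x_2-\phi(x_1)\}=x_2-\max\{0,\phi(x_1)\}=0.$$

It is calm at the origin. Its solution set switches infinitely often between the graphs $x_2=0$ and $x_2=\phi(x_1)$. At each switching point other than the origin, the two sides of (5) are $2$ and $1$.

Neither branch satisfies an error bound. For instance, take the branch $x_2=0$, $x_2-\phi(x_1)\ge0$. Its residual on the axis is $\max\{0,\phi(x_1)\}$, which is negligible compared with the distance to the branch, because $\phi'(t)\to0$. Thus Theorem 1 cannot be obtained by applying error bounds branch by branch.

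Theorem 2 characterizes sets. Whether a particular $PC^k$ description of such a set is calm can depend on rates of vanishing.

*Example 2* For $q\in\{2,4\}$ let

$$H_q(x)=\min\{|x_2-x_1^2|,\ |x_2|+x_1^q\}.$$

Both systems have the parabola $x_2=x_1^2$ as solution set, and their pieces have the same gradients at the origin. Since $H_2(x)=|x_2-x_1^2|$, the first is calm there. Since $H_4(t,0)=t^4$ for small $t$, the second is not.

Next we regard the first $j$ variables as parameters. The following result is an implicit function theorem and an elimination theorem under calmness.

**Corollary 2** *Under the assumptions of Theorem 1, let $1\le j<n$. There is a compact neighborhood $V$ of the origin such that $Z:=\pi_j(X^*\cap V)$ has the following properties.*

*(i) For every $p\in Z$, some independent $B$ satisfies $R_B(p,0)\in X^*$ and $\pi_jR_B(p,0)=p$.*

*(ii) Near the origin, $Z$ is the solution set of a $PC^k$ system in $j$ variables that is calm at the origin.*

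*Proof* With $W$ and $\tau$ as in Lemma 1, let $V\subset W$ be a closed $\|\cdot\|_\tau$-ball centered at the origin. Let $p\in Z$ and $x:=(p,0)$. If $\pi_jz=p$, then

$$\|z\|_\tau=\|x\|_\tau+\|z-x\|_\tau.$$

Hence $x\in V$, and a solution $z$ with $\pi_jz=p$ nearest to $x$ also lies in $V$. Statement $(P_j)$ gives $z=R_B(x)$, which proves (i).

In particular $\|z\|\le\kappa\|p\|$, so $z$ is interior to $V$ when $p$ is small. If $d(z)\ge j$, then $p$ is interior to $Z$. If $d(z)<j$, then $z$ lies on a graph $M$ of the frame with dimension $d(z)$. In this case $p$ lies on the graph $\pi_j(M)$, of the same dimension, and $\pi_{d(z)}$ is open on $Z$ at $p$.

So these projected graphs, together with $\mathbb R^j$, form a frame for $Z$. Theorem 2 gives (ii). □

*Example 3* Every finite union of $C^k$ manifolds through the origin has a frame in almost all coordinates. This covers the crossing and tangent manifolds that were shown in [4] not to arise from calm smooth equations.

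The cone $x_3=(x_1^2+x_2^2)^{1/2}$ has no $C^1$ frame in any coordinates. Indeed, it has empty interior, so a frame would cover it near the origin by finitely many manifolds of dimension at most two. Their tangent spaces at the origin would then cover the cone, which is impossible. The same argument, applied to boundary points, excludes the solid second-order cone. Neither set is the solution set of any $PC^1$ system that is calm at the origin.

However, the cone is the image under $\pi_3$ of the manifold

$$\{(s^2-t^2,\ 2st,\ s^2+t^2,\ s,\ t):s,t\in\mathbb R\}.$$

So genericity cannot be dropped from Corollary 2.

We now turn to systems of $C^k$ inequalities

$$g_i(x)\le0,\qquad i=1,\dots,N, \tag{6}$$

with all $g_i(0)=0$. Inactive constraints are omitted, and an equation is written as two inequalities. Calmness refers to the residual

$$\rho(x):=\max\{0,g_1(x),\dots,g_N(x)\},$$

and $X^*$ is the feasible set. For these systems we can characterize calmness itself.

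A *$C^k$ triangular system* is a system

$$L_j(\pi_{j-1}x)\le x_j\le U_j(\pi_{j-1}x),\qquad j=1,\dots,n, \tag{7}$$

where $L_j$ is a maximum and $U_j$ a minimum of finitely many $C^k$ functions vanishing at the origin. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. Let $Y_j\subset\mathbb R^j$ be the set defined by the first $j$ rows of (7), with $Y_0=\mathbb R^0$. We call (7) *consistent* if, for every $j$,

$$L_j\le U_j\quad\text{on } Y_{j-1}\text{ near the origin}.$$

**Lemma 2** *Let* (7) *be consistent, and let $\sigma(x)\ge0$ be the largest violation of its inequalities at $x$. For $x$ near the origin define $y=R(x)$ recursively by*

$$y_j:=\min\big\{U_j(\pi_{j-1}y),\ \max\{L_j(\pi_{j-1}y),\ x_j\}\big\}. \tag{8}$$

*Then $R$ is $PC^k$, $R(x)\in Y_n$, and $\|R(x)-x\|\le C\sigma(x)$ for some constant $C$. If $\pi_jx\in Y_j$, then $\pi_jR(x)=\pi_jx$. In particular,* (7) *is calm at the origin.*

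*Proof* The map $R$ is built from $C^k$ functions, maxima and minima, and $R(0)=0$. By induction and consistency, $y_j$ is the projection of $x_j$ onto the nonempty interval with endpoints $L_j(\pi_{j-1}y)$ and $U_j(\pi_{j-1}y)$. Hence $\pi_jy\in Y_j$, and none of the first $j$ coordinates changes if $\pi_jx\in Y_j$.

If $K$ is a Lipschitz constant of the bounding functions, then

$$|y_j-x_j|\le\sigma(x)+K\|\pi_{j-1}(y-x)\|.$$

The estimate follows by induction on $j$. □

In generic coordinates we associate a triangular system with (6) as follows. Let $B$ be nonempty and independent, and call $j:=n-|B|+1$ its *level*. The $j$-th coordinate of $R_B(x)$ is a $C^k$ function $\varphi_B(\pi_{j-1}x)$.

The functions $g_i$, $i\in B$, vanish at $R_B(x)$. So the vector $(g_i(x))_{i\in B}$ is the product of a square matrix $G(x)$ with the last $|B|$ components of $x-R_B(x)$. Here $G(x)$ is the average of the corresponding partial Jacobian over the segment from $R_B(x)$ to $x$. It is continuous and, near the origin, invertible. The first row of its inverse gives continuous functions $\lambda_i^B$ with

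$$x_j-\varphi_B(\pi_{j-1}x)=\sum_{i\in B}\lambda_i^B(x)\,g_i(x). \tag{9}$$

The numbers $\lambda_i^B(0)$ are the unique coefficients for which $\sum_{i\in B}\lambda_i^B(0)a_i$ agrees with $e_j$ in the components $j,\dots,n$. Call $B$ *upper* if they are all positive and *lower* if they are all negative. This depends only on the gradients at the origin. The *associated triangular system* is (7) with

$$L_j:=\max\{\varphi_B:B\text{ lower of level }j\},\qquad U_j:=\min\{\varphi_B:B\text{ upper of level }j\}.$$

By (9), near the origin we have

$$X^*\subset Y_n,\qquad\sigma(x)\le C'\rho(x) \tag{10}$$

for some constant $C'$.

**Theorem 3** *In generic coordinates, system* (6) *is calm at the origin if and only if both of the following hold:*

*(a) the associated triangular system is consistent;*

*(b) every $g_i$ with $\nabla g_i(0)=0$ is nonpositive on $Y_n$ near the origin.*

*In that case $X^*=Y_n$ near the origin. Consequently, up to a linear change of coordinates, the local solution sets of calm $C^k$ systems of equations and inequalities are exactly those of consistent $C^k$ triangular systems.*

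*Proof* Assume (a) and (b). If $a_i\ne0$, then $\{i\}$ is an upper or a lower set of level $n$. By (9), its inequality in (7) is locally equivalent to $g_i\le0$. With (b) and (10), this gives $X^*=Y_n$ near the origin. Calmness follows from Lemma 2 and (10).

Conversely, assume calmness. We prove the following statement for $j=0,\dots,n$.

$(E_j)$ *There is $C_j$ such that, for all $x$ near the origin with $\pi_jx\in Y_j$, some $z\in X^*$ satisfies $\pi_jz=\pi_jx$ and $\|z-x\|\le C_j\rho(x)$.*

This is enough. Statement $(E_n)$ gives (b). For small $p\in Y_{j-1}$, statement $(E_{j-1})$ applied to $(p,0)$ gives a small solution $z$ with $\pi_{j-1}z=p$. Then $L_j(p)\le z_j\le U_j(p)$ by (10), which gives (a).

Statement $(E_0)$ is calmness. Assume $(E_{j-1})$.

We first claim that, if an index set $I$ contains no upper set of level $j$, there is a vector $v$ with

$$\pi_{j-1}v=0,\qquad v_j=1,\qquad a_i^\top v\le0\quad(i\in I). \tag{11}$$

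Let a bar denote restriction to the components $j,\dots,n$. If (11) has no solution, the theorems of Farkas and Carathéodory express $\bar e_j$ as a combination, with positive coefficients, of linearly independent vectors $\bar a_i$, $i\in B$, where $B\subset I$. Then $B$ is independent and $|B|\le n-j+1$. If $|B|\le n-j$, this combination vanishes in its last $|B|$ components, contrary to genericity. So $B$ is an upper set of level $j$, and the claim is proved.

In the same way, if $I$ contains no lower set of level $j$, then (11) can be solved with $v_j=-1$ in place of $v_j=1$. Choose one vector for each of these finitely many cases, and let $D\ge1$ bound their norms. Fix $\varepsilon>0$ with

$$(1+2D)\,C_{j-1}\,\varepsilon<D.$$

Let $x$ be near the origin with $\pi_jx\in Y_j$, and put $p:=\pi_{j-1}x\in Y_{j-1}$. Let $z$ minimize

$$\theta(z):=\|z-x\|+2D|z_j-x_j|$$

over $\{z\in X^*:\pi_{j-1}z=p\}$. By $(E_{j-1})$ this set is nonempty, and

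$$\theta(z)\le(1+2D)\,C_{j-1}\,\rho(x). \tag{12}$$

In particular $z\to0$ as $x\to0$.

Suppose that $z_j<x_j$. Then $I(z)$ contains no upper set $B$ of level $j$, since otherwise (9) would give

$$z_j=\varphi_B(p)\ge U_j(p)\ge x_j.$$

Take the vector $v$ chosen in (11) for $I=I(z)$. If $x$ is close enough to the origin, then $\nabla g_i^\top v\le\varepsilon$ near $z$ for all $i\in I(z)$. The other constraints are strictly satisfied at $z$. Hence $\rho(z+tv)\le\varepsilon t$ for small $t>0$.

Applying $(E_{j-1})$ at $z+tv$ gives $z_t\in X^*$ with $\pi_{j-1}z_t=p$ and $\|z_t-z-tv\|\le C_{j-1}\varepsilon t$. For small $t>0$ we obtain

$$\theta(z_t)-\theta(z)\le t\big(D-2D+(1+2D)C_{j-1}\varepsilon\big)<0,$$

a contradiction. The case $z_j>x_j$ is excluded in the same way, using lower sets. So $z_j=x_j$, and (12) proves $(E_j)$.

The last assertion of the theorem follows from what has been proved and from Lemma 2, because a triangular system is itself a finite system of $C^k$ inequalities. □

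For a calm system (6) in generic coordinates, $Y_j$ is thus the local projection of $X^*$, and (8) is an explicit $PC^k$ retraction onto $X^*$. By $(E_j)$, the error bound holds uniformly on all nearby nonempty slices $\pi_jx=p$. These are nonlinear forms of Fourier-Motzkin elimination [21] and of Hoffman's lemma [9].

The normal form also shows how far calmness is from the Mangasarian-Fromovitz condition. For a system of active inequalities, that condition asks for a direction along which all of them have negative derivative.

**Corollary 3** *Let* (6) *be calm at the origin, in generic coordinates. Let $T:=\{v:a_i^\top v\le0\text{ for all }i\}$ and $d:=\dim T$. Then the inequalities defining $Y_d$ satisfy the Mangasarian-Fromovitz condition at the origin. The solutions near the origin that project onto $p\in Y_d$ form a set of diameter $o(\|p\|)$ as $p\to0$.*

*Proof* The span $S$ of $T$ is the common kernel of those $a_i^\top$ that vanish on $T$. By genericity, $\pi_d:S\to\mathbb R^d$ is an isomorphism. Let $\Lambda$ be its inverse. The cone $\pi_d(T)$ has nonempty interior.

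Write each inequality defining $Y_d$ with right-hand side zero. By (9), its gradient at the origin is a nonzero nonnegative combination of the $a_i$, supported on the first $d$ coordinates. It is nonpositive on $\pi_d(T)$, hence negative on the interior of this cone. This proves the first assertion.

For $y\in X^*$ we have $a_i^\top y\le o(\|y\|)$, so $\operatorname{dist}[y,T]=o(\|y\|)$ by Hoffman's lemma. Thus $y=\Lambda\pi_dy+o(\|y\|)$, and therefore $y=\Lambda\pi_dy+o(\|\pi_dy\|)$. □

These small fibers need not be points. The system $0\le x_2\le\phi(x_1)$ is calm for every smooth $\phi\ge0$ with $\phi(0)=0$, even if the zeros of $\phi$ form a Cantor set. Nevertheless, a manifold of the dimension predicted by [4] always survives inside $X^*$.

To see this we use Ilmanen's insertion lemma [10] and its extension by Kryštof [14], in the following special case. *If a maximum of finitely many $C^1$ functions lies below a minimum of finitely many $C^1$ functions near a point, then some $C^1$ function lies between them near that point. It can be taken $C^{1,1}$ if the given functions are $C^{1,1}$.*

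**Corollary 4** *Let* (6) *be calm at the origin, and let $A$ be the matrix with rows $a_i^\top$. Then $X^*$ contains a $C^1$ manifold through the origin whose tangent space there is $\ker A$. If $k\ge2$, the manifold can be taken $C^{1,1}$.*

*Proof* Use generic coordinates and put $d:=\dim\ker A$. Let $\Lambda$ be the inverse of the isomorphism $\pi_d:\ker A\to\mathbb R^d$, with components $\Lambda_j$. No independent set has level at most $d$, so $Y_d=\mathbb R^d$.

We start with the identity map of $\mathbb R^d$ and add one coordinate at a time. Let $j>d$, and suppose that $\Psi$ is a $C^1$ map from a neighborhood of the origin of $\mathbb R^d$ into $Y_{j-1}$, with

$$\pi_d\Psi(u)=u,\qquad\Psi(0)=0,\qquad\Psi'(0)=\pi_{j-1}\Lambda.$$

By (9), for each $B$ of level $j$ the function $\varphi_B\circ\Psi$ has derivative $\Lambda_j$ at the origin. Choose a $C^1$ function $\beta\ge0$ with $\beta(0)=0$ that locally dominates all the functions $|\varphi_B\circ\Psi-\Lambda_j|$. One is obtained by integrating a modulus of continuity of their gradients from $0$ to the Euclidean norm of $u$.

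By consistency and the choice of $\beta$,

$$\max\{L_j\circ\Psi,\ \Lambda_j-\beta\}\le\min\{U_j\circ\Psi,\ \Lambda_j+\beta\}.$$

Insert a $C^1$ function $\psi$ between the two sides. Then $\psi(0)=0$ and $\psi'(0)=\Lambda_j$, so $(\Psi,\psi)$ continues the induction. At $j=n$ we obtain the required manifold.

If $k\ge2$, take for $\beta$ a multiple of the squared Euclidean norm at each step. All the functions involved are then $C^{1,1}$. □

For $k\ge2$ the sets in Theorem 3 locally have positive reach. Related structure results for that wider class, including a description of its planar members, are given in [16,17]. The regularity in Corollary 4 cannot be raised to $C^2$, even for quadratic constraints.

*Example 4* Consider the four quadratic inequalities

$$3|x_1^2-x_2^2|\le x_3\le5(x_1^2+x_2^2)-8|x_1x_2|.$$

The upper bound minus the lower bound is the smallest of the four numbers $2(x_1\pm2x_2)^2$ and $2(2x_1\pm x_2)^2$. So this triangular system is consistent, and hence calm at the origin.

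A $C^2$ surface of solutions through the origin would be a graph $x_3=\psi(x_1,x_2)$. The second-order Taylor polynomial of $\psi$ would be a quadratic form lying between the two bounds. Both bounds equal $9$ at $(2,\pm1)$ and $(1,\pm2)$, which forces this form to be $\frac95(x_1^2+x_2^2)$. But this form violates the lower bound at $(1,0)$.

## 4 The main theorem and Newton's method

Behling and Iusem observed that, once a calm smooth system has been reduced to full rank, no regularization parameter is needed to solve it. Theorem 1 extends this observation to piecewise smooth systems, including those such as Example 1 whose branches have no error bound.

Let $s\notin X^*$ be the current iterate. For every index set $B$ with $1\le|B|\le n$, consider the square linear system

$$g_i(s)+\nabla g_i(s)^\top v=0\quad(i\in B),\qquad\pi_{n-|B|}v=0. \tag{13}$$

Among the solutions of those systems that are nonsingular, choose one that minimizes

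$$\|H(s+v)\|+\|v\|^2,$$

and set $s^+:=s+v$. This rule uses no knowledge of $x^*$ or $\omega$. Pieces that do not vanish at $x^*$ may be kept, since they only add candidates. A Gaussian random linear change of variables gives generic coordinates with probability one.

**Proposition 1** *Under the assumptions of Theorem 1, let $k\ge2$. From every starting point near the origin, this iteration is well defined. It either stops at a solution or converges Q-quadratically to a solution, with a constant independent of the starting point.*

*Proof* Let $B$ and $y=R_B(s)$ be given by Theorem 1(ii). The set $B$ is nonempty because $s\notin X^*$. For $s$ near the origin, the matrix of (13) for this $B$ has a uniformly bounded inverse. By Taylor's formula, its solution $v_B$ satisfies $\|s+v_B-y\|=O(\|y-s\|^2)$.

Since $H$ is Lipschitz, $H(y)=0$ and $\|y-s\|\le C\|H(s)\|$, the selected step satisfies

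$$\|H(s^+)\|+\|s^+-s\|^2\le\|H(s+v_B)\|+\|v_B\|^2\le c\|H(s)\|^2$$

for a constant $c$ independent of $s$.

If the starting point is close enough to the origin, the residual is therefore at least halved at each step. The steps are dominated by a geometric series, so the iterates $s^l$ stay in the neighborhood where this estimate holds. If they do not stop, they converge to a solution $\bar x$, with $\|s^l-\bar x\|\le2\sqrt c\,\|H(s^l)\|$. With $L$ a Lipschitz constant of $H$,

$$\|s^{l+1}-\bar x\|\le2c^{3/2}\|H(s^l)\|^2\le2c^{3/2}L^2\|s^l-\bar x\|^2.\qquad\square$$

The last part of this argument is the standard one for nonisolated solutions [5,6]. The number of systems (13) can be exponential in $n$, so Proposition 1 does not compete in cost with the methods of [5,7]. It shows that calmness alone provides, at every nearby point that is not a solution, an ordinary Newton step that is uniformly well conditioned and reduces the residual quadratically. We leave open the question of finding that step without enumeration.
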